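# A Short Correctness Proof for the Pruned Tableau of LTL$_f$ Modulo Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geatti, Gianola, Gigante and Winkler added a pruning rule to the tableau for Linear Temporal Logic Modulo Theories over Finite Traces (LTL$_f^{\mathsf{MT}}$), and showed that the resulting calculus is sound and complete. We give a short, self-contained proof of this theorem, for all formulas and all first-order theories. Each node is assigned a distance, the length of its shortest continuation to a model. One recurrence for this number yields both soundness and completeness, and also justifies pruning across branches. We also recover termination for formulas with finite memory, provided that this condition is read over tableau branches, and show that this proviso cannot be dropped.

## 1 Introduction

Linear Temporal Logic [11] and its finite-trace variant LTL$_f$ [4] describe the behaviour of a system in terms of finitely many propositions. The logic LTL$_f^{\mathsf{MT}}$ [6] also describes data: its basic formulas are first-order, are interpreted in a background theory, and may relate the current values of variables to the next ones. Its satisfiability problem is undecidable in general, but a tree-shaped tableau finds a model whenever there is one [6].

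On unsatisfiable inputs, this tableau often grows forever. Geatti, Gianola, Gigante and Winkler [8] therefore introduced the PRUNE rule, which closes a branch when a label recurs and the accumulated constraints allow no new values. Their main theorem says that the tableau stays sound and complete.

Their proof goes through *pre-models*, which are sequences of deductively closed sets of formulas. It imports three results from [6]: the correctness of the unpruned tableau, the correspondence between models and pre-models, and the extraction of a branch from a pre-model. It then characterises the accumulated constraints by two inductions, and shows that deleting a redundant segment from a satisfiable pre-model leaves a satisfiable pre-model.

In this paper we prove the same theorem from the semantics alone, with a single lemma. The *distance* of a node is the least number of states needed to finish a model from there. If the formula is satisfiable, we can walk down the tree so that the distance drops by one with each time step, until acceptance. PRUNE can only fire at a node that is no closer to acceptance than an earlier one, so it never fires on this walk. The argument needs no pre-models, and does not shorten any model or branch.

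Section 2 fixes the logic and the calculus. Section 3 proves the main theorem and extends it to pruning across branches. Section 4 treats termination when the branches have finitely many history constraints up to equivalence. Section 5 discusses related work and concludes.

## 2 Background

Fix a many-sorted signature, a finite set $V$ of *data variables*, and a theory $\mathcal T$. We do not assume that $\mathcal T$ is decidable. Satisfiability and entailment always refer to models of $\mathcal T$.

For each $v\in V$, a term may mention $v$, its *next* value $\bigcirc v$, and its *weak next* value $\widetilde\bigcirc v$. An atom is *strong* if it mentions some $\bigcirc v$, and *weak* if it mentions some $\widetilde\bigcirc v$ and is not strong. *First-order formulas* $\lambda$ are built from $\top$, atoms and negated atoms with $\land$, $\lor$ and quantifiers. Data variables are never quantified, and no other variable occurs free. The formulas of LTL$_f^{\mathsf{MT}}$ are

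$$\phi ::= \lambda \mid \phi\land\phi \mid \phi\lor\phi \mid \mathsf X\phi \mid \widetilde{\mathsf X}\phi \mid \phi\,\mathsf U\,\phi \mid \phi\,\mathsf R\,\phi .$$

We read $\lambda$ as an ordinary formula $\lambda(V,V')$, in which both $\bigcirc v$ and $\widetilde\bigcirc v$ stand for $v'$. Replacing its strong atoms by $\bot$ and its weak atoms by $\top$ gives a formula $\lambda^{\mathrm{end}}(V)$.

A *run* $\sigma=(M,\langle\alpha_0,\dots,\alpha_{n-1}\rangle)$ of length $n\ge1$ consists of a model $M$ of $\mathcal T$ and $n$ assignments of $V$ in $M$. Let $\sigma_{\ge i}$ be its suffix starting at $\alpha_i$. The connectives $\land,\lor$ have their usual meaning, and:

- $\sigma\models\lambda$ if $n>1$ and $M\models\lambda(\alpha_0,\alpha_1)$, or $n=1$ and $M\models\lambda^{\mathrm{end}}(\alpha_0)$;
- $\sigma\models\mathsf X\psi$ if $n>1$ and $\sigma_{\ge1}\models\psi$;
- $\sigma\models\widetilde{\mathsf X}\psi$ if $n=1$ or $\sigma_{\ge1}\models\psi$;
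- $\sigma\models\psi\,\mathsf U\,\chi$ if, for some $j<n$, $\sigma_{\ge j}\models\chi$ and $\sigma_{\ge i}\models\psi$ for all $i<j$;
- $\sigma\models\psi\,\mathsf R\,\chi$ if all suffixes satisfy $\chi$, or, for some $j<n$, $\sigma_{\ge j}\models\psi$ and $\sigma_{\ge i}\models\chi$ for all $i\le j$.

A *model* of a formula is a run that satisfies it. A run satisfies a set of formulas if it satisfies every member.

**Tableau for LTL$_f^{\mathsf{MT}}$.** We recall the calculus of [6, 8]. Each node $u$ has a set of formulas $\Gamma(u)$ as its label, and the root has label $\{\phi\}$. An *expansion* selects a formula of the label that has one of the forms in Table 1. It creates one child for each alternative, with the selected formula replaced by that alternative.

| formula | first alternative | second alternative |
|---|---|---|
| $\psi\lor\chi$ | $\{\psi\}$ | $\{\chi\}$ |
| $\psi\land\chi$ | $\{\psi,\chi\}$ | none |
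| $\psi\,\mathsf U\,\chi$ | $\{\chi\}$ | $\{\psi,\mathsf X(\psi\,\mathsf U\,\chi)\}$ |
| $\psi\,\mathsf R\,\chi$ | $\{\psi,\chi\}$ | $\{\chi,\widetilde{\mathsf X}(\psi\,\mathsf R\,\chi)\}$ |

*Table 1. Expansion rules.*

A run satisfies the selected formula iff it satisfies one of the alternatives. For $\mathsf U$ and $\mathsf R$, this follows by separating the first position from the rest. Only finitely many expansions can occur in a row, since each lowers the total size of the formulas in the label that are not rooted by $\mathsf X$ or $\widetilde{\mathsf X}$.

A node $\pi$ that cannot be expanded is *poised*. Its label consists of first-order formulas, whose conjunction we call $F_\pi$, and of formulas rooted by $\mathsf X$ or $\widetilde{\mathsf X}$. The STEP rule gives it one child $\pi^+$, with

$$\Gamma(\pi^+)=\{\psi \mid \mathsf X\psi\in\Gamma(\pi)\text{ or }\widetilde{\mathsf X}\psi\in\Gamma(\pi)\}.$$

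Applying expansions and STEP forever, with any selection of formulas, produces a *full tree* for $\phi$.

Let $\ell$ be a fresh proposition, unconstrained by $\mathcal T$, which is true when a next state exists. The formula $L(\lambda)$ results from $\lambda$ by replacing each strong atom $A$ with $\ell\land A$ and each weak atom $A$ with $\ell\to A$. Thus $L(\lambda)$ is equivalent to $\lambda$ when $\ell$ is true, and to $\lambda^{\mathrm{end}}$ when $\ell$ is false.

Let $\pi_0,\dots,\pi_k=\pi$ be the poised nodes on the path to $\pi$, and let $V^0,V^1,\dots$ be copies of $V$. Put

$$\Omega(\pi)=\bigwedge_{i<k}F_{\pi_i}(V^i,V^{i+1})\ \land\ L(F_\pi)(V^k,V^{k+1}).$$

The *history constraint* $h(\pi)$ is $\exists V^0\dots V^k.\,\Omega(\pi)$, with $V^{k+1}$ renamed to $V$. For either value of $\ell$, it is satisfiable iff $\Omega(\pi)$ is. There are three *termination rules* for a poised node $\pi$:

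- **EMPTY:** accept if no formula of $\Gamma(\pi)$ is rooted by $\mathsf X$ and $\Omega(\pi)\land\neg\ell$ is satisfiable.
- **CONTRADICTION:** reject if $\Omega(\pi)$ is unsatisfiable.
- **PRUNE:** reject if $\Gamma(\rho)=\Gamma(\pi)$ and $h(\pi)\models_{\mathcal T}h(\rho)$ for some poised proper ancestor $\rho$ of $\pi$.

The ancestor must be proper, as intended in [8], since otherwise every poised node would be rejected. A *tableau* for $\phi$ is a full tree in which each branch is cut at the first node where a termination rule applies. Our proofs do not depend on any priority among these rules.

## 3 A distance argument for the pruning rule

We fix a tableau for $\phi$ and work in its full tree, so that $\pi^+$ exists for every poised $\pi$.

**Definition 1 (Distance).** Let $u$ be a node whose poised proper ancestors are $\pi_0,\dots,\pi_{k-1}$. Its *entry condition* $H_u(V)$ is

$$\exists V^0\dots V^{k-1}.\ \bigwedge_{i<k}F_{\pi_i}(V^i,V^{i+1}),$$

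with $V^k$ renamed to $V$. For $k=0$ this is $\top$. A *continuation* of $u$ is a run that satisfies $\Gamma(u)$ and whose first assignment satisfies $H_u$. The *distance* $d(u)$ is the least length of a continuation of $u$, or $\infty$ if there is none.

The continuations of the root are exactly the models of $\phi$. For a poised node $\pi$, moving quantifiers inwards and substituting the two values of $\ell$ gives

$$H_{\pi^+}(V')\ \equiv\ \exists V.\ H_\pi(V)\land F_\pi(V,V'), \tag{1}$$

$$h(\pi)\ \equiv\ \begin{cases}H_{\pi^+}&\text{if $\ell$ is true,}\\[2pt] \exists V.\ H_\pi(V)\land F_\pi^{\mathrm{end}}(V)&\text{if $\ell$ is false.}\end{cases} \tag{2}$$

**Example 1.** Over the integers, let $\theta=(\bigcirc x>x)\,\mathsf U\,(x>5)$ and $\phi=(x=0)\land\theta$. Let $\pi_0,\pi_1,\pi_2$ be the first poised nodes of the branch that keeps postponing $\theta$. Both $\pi_1$ and $\pi_2$ have label $\{\bigcirc x>x,\mathsf X\theta\}$. Their history constraints are equivalent to $\ell\land x\ge2$ and $\ell\land x\ge3$, so PRUNE rejects $\pi_2$. Yet $\pi_2$ has a continuation, in which $x$ takes the values $2,6$. All three nodes have distance $2$, so this branch makes no progress. The sibling of $\pi_1$, with label $\{x>5\}$, has distance $1$ and is accepted.

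**Soundness and completeness.** The distance obeys the following recurrence.

**Lemma 1.**

1. *If $u$ is not poised, then $d(u)$ is the minimum of the distances of its children.*
2. *If $\pi$ is poised, then $d(\pi)=1$ if EMPTY applies to $\pi$, and $d(\pi)=1+d(\pi^+)$ otherwise.*

*Proof.* For item 1, the children have the same entry condition as $u$, and a run satisfies $\Gamma(u)$ iff it satisfies the label of some child.

For item 2, a run $(M,\langle\alpha\rangle)$ satisfies every $\widetilde{\mathsf X}$-formula and no $\mathsf X$-formula. Hence $\pi$ has a continuation of length $1$ iff $\Gamma(\pi)$ has no $\mathsf X$-formula and $H_\pi\land F_\pi^{\mathrm{end}}$ is satisfiable. By (2), this is the condition of EMPTY.

Now let $\tau$ be a run over $M$ with first assignment $\beta$. Prefixing $\tau$ with an assignment $\alpha$ gives a continuation of $\pi$ iff

$$M\models H_\pi(\alpha)\land F_\pi(\alpha,\beta)\qquad\text{and}\qquad\tau\models\Gamma(\pi^+).$$

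By (1), such an $\alpha$ exists iff $\tau$ is a continuation of $\pi^+$. So, for $m\ge1$, $\pi$ has a continuation of length $m+1$ iff $\pi^+$ has one of length $m$. ∎

The main result, Theorem 1 of [8], now follows.

**Theorem 1 (Soundness and completeness).** *For every theory $\mathcal T$ and every LTL$_f^{\mathsf{MT}}$ formula $\phi$, a tableau for $\phi$ with the PRUNE rule has an accepted branch iff $\phi$ is satisfiable.*

*Proof.* By Lemma 1, an accepted node has distance $1$, and the parent of a node of finite distance has finite distance. So if some branch is accepted, the root has a continuation, which is a model of $\phi$.

Conversely, let the root have finite distance $n$. Walk down the full tree as follows. From a node that is not poised, move to a child of the same distance. At a poised node, stop if EMPTY applies, and otherwise take the STEP, which lowers the distance by one. Lemma 1 justifies both moves. Since expansions cannot go on forever, the walk meets poised nodes of distances $n,n-1,\dots,1$, and EMPTY applies to the last of them only. It remains to show that no poised node $\pi$ of the walk is rejected.

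Suppose CONTRADICTION applies to $\pi$. Then EMPTY does not, and $H_{\pi^+}$ is unsatisfiable by (2). This gives $d(\pi)=1+d(\pi^+)=\infty$, whereas $d(\pi)\le n$.

Suppose PRUNE applies to $\pi$, so that $\Gamma(\rho)=\Gamma(\pi)$ and $h(\pi)\models_{\mathcal T}h(\rho)$ for an earlier poised node $\rho$ of the walk. EMPTY does not apply to $\rho$. By the entailment with $\ell$ false, it does not apply to $\pi$ either. With $\ell$ true, the entailment reads $H_{\pi^+}\models_{\mathcal T}H_{\rho^+}$, by (2). As $\Gamma(\pi^+)=\Gamma(\rho^+)$, every continuation of $\pi^+$ is a continuation of $\rho^+$. Hence

$$d(\rho)=1+d(\rho^+)\le1+d(\pi^+)=d(\pi),$$

whereas the distances of the poised nodes strictly decrease along the walk.

The walk is therefore an accepted branch of the tableau. ∎

**Pruning across branches.** The proof compares two numbers and removes no segment, so the nodes compared need not lie on one branch. Let $t(u)$ be the number of poised proper ancestors of $u$, and consider this rule for a poised node $\pi$ to which EMPTY does not apply:

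- **COVER:** reject if $H_{\pi^+}\models_{\mathcal T}H_{\rho_1^+}\lor\dots\lor H_{\rho_r^+}$ for some poised nodes $\rho_1,\dots,\rho_r$, anywhere in the full tree, with $t(\rho_j)<t(\pi)$ and $\Gamma(\rho_j^+)\subseteq\Gamma(\pi^+)$ for all $j$.

**Corollary 1.** *Theorem 1 remains true when COVER is added to the termination rules.*

*Proof.* It suffices to show that COVER rejects no node of the walk. By Lemma 1, $t+d$ never decreases from a parent to a child. So it is at least $n$ everywhere, and it equals $n$ on the walk. If COVER applied to a node $\pi$ of the walk, then $\pi^+$ would also be on the walk, and a shortest continuation of $\pi^+$ would be a continuation of some $\rho_j^+$. This gives $t(\rho_j^+)+d(\rho_j^+)<t(\pi^+)+d(\pi^+)=n$, a contradiction. ∎

## 4 Termination

The companion result in [8] is that *finite memory* makes the tableau finite. We state this condition in the form that the argument of [8] uses.

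**Definition 2 (Finite memory on branches).** A formula has *finite memory on branches* if the history constraints of the poised nodes of its tableaux fall into finitely many classes of $\mathcal T$-equivalence.

**Theorem 2 (Termination).** *If $\phi$ has finite memory on branches, then every tableau for $\phi$ is finite.*

*Proof.* An infinite tableau has an infinite branch by König's lemma, and this branch has infinitely many poised nodes. There are finitely many labels, since each consists of subformulas of $\phi$, possibly prefixed by one $\mathsf X$ or $\widetilde{\mathsf X}$. So two poised nodes of the branch have equal labels and equivalent history constraints. PRUNE cuts the branch at the later one, a contradiction. ∎

If, in addition, the first-order conditions in the termination rules are decidable, Theorems 1 and 2 decide the satisfiability of such formulas.

Definition 5 of [8] ranges over prefixes of pre-models instead of branches, and the termination proof there treats every finite prefix of a branch as a pre-model. The two readings differ, because a pre-model must fulfil all its until formulas and have a satisfiable first-order part at each position [8, Defs. 2 and 3]. Under the literal reading, termination fails.

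**Example 2.** Over the integers, consider

$$(x=0)\land\big((\bigcirc x=x+1)\,\mathsf U\,(x<x)\big).$$

A pre-model would contain $x<x$ at some position, so there is none, and the literal condition holds vacuously. However, on the branch that always postpones the until formula, each poised node $\pi_k$ contains an $\mathsf X$-formula and has $h(\pi_k)\equiv\ell\land x=k+1$. Neither EMPTY, CONTRADICTION nor PRUNE ever applies, so the tableau is infinite.

This issue does not affect Theorem 1.

## 5 Related work and conclusions

We proved that the pruned tableau for LTL$_f^{\mathsf{MT}}$ is sound and complete over every theory, using one recurrence for the distance of a node. We did not revisit the syntactic fragments studied in [8].

The tableau is due to Geatti, Gianola and Gigante [6], who adapted the propositional tableau of Reynolds [12]. The PRUNE rule for LTL$_f^{\mathsf{MT}}$, Theorem 1, and the pigeonhole argument for Theorem 2 come from [8], whose history constraints build on [3, 5]. The proof in [8] is the closest to ours, and the only earlier proof of Theorem 1 that we know. It also relies on minimality, since it starts from a shortest satisfiable pre-model. We measure a shortest continuation at every node instead. This replaces the passage through pre-models and the deletion of segments by an inclusion between two sets of runs, and it gives soundness from the same lemma.

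The ingredients of our argument are known from other settings. The length of a shortest witness is used to justify subsumption in antichain algorithms for finite automata, for instance by Abdulla et al. [1]. Lemma 1 is a form of formula progression [2], with past data values projected away. COVER follows the covering test of lazy abstraction [10]. Automata offer another route to reasoning in first-order temporal logics on finite traces [7, 9].

Our proof depends on runs being finite. On infinite traces a model has no last state whose distance could be measured, and a similar treatment of pruning would need a different measure of progress.
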